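\documentclass{article}
\usepackage{amsfonts, amssymb, amsmath, amsthm, enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\II}{{\mathbb{I}}}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\EE}{{\mathbb{E}}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cH}{{\mathcal{H}}}
\newcommand{\cP}{{\mathcal{P}}}
\newcommand{\cR}{{\mathcal{R}}}
\newcommand{\cS}{{\mathcal{S}}}
\newcommand{\cW}{{\mathcal{W}}}
\newcommand{\bb}{{\mathbf{b}}}
\newcommand{\bd}{{\mathbf{d}}}
\newcommand{\be}{{\mathbf{e}}}
\newcommand{\bi}{{\mathbf{i}}}
\newcommand{\bj}{{\mathbf{j}}}
\newcommand{\by}{{\mathbf{y}}}
\newcommand{\one}{{\mathbf{1}}}

\begin{document}
\title{Discrete copulas in dimension $d \ge 3$ are \\
bridged Brownian sheets up to $(\log n)^{d-1}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $d \ge 3$, choose $d-1$ independent uniform permutations of $n$ letters
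and let $X_n$ be the $d$-dimensional discrete copula which they define.
We prove that the best coupling of the centered array
with $\sqrt{n}$ times a bridged Brownian sheet
has uniform error of order exactly $(\log n)^{d-1}$.
The same order is optimal in the Gaussian approximation of the centered
counting function of $n$ independent points of the unit cube,
for any density bounded away from zero and infinity.
For these laws, this determines the rate in the
Koml\'os--Major--Tusn\'ady theorem in every dimension $d \ge 3$.
The lower bounds use the recently established
small ball estimate for the Brownian sheet.
\end{abstract}

\section{Introduction}
\label{sect:intro}

A \textit{discrete copula} of dimension $d$ and order $n$ is an array
\[ X_a = \#\{ x \in M \mid x \le a \}, \qquad a \in \{0,1,\ldots,n\}^d, \]
where $M \subset \{1,\ldots,n\}^d$ has exactly one point
in each of the $dn$ hyperplanes obtained by fixing a coordinate.
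Inequalities between vectors are read coordinatewise.
Sorting $M$ by the first coordinate identifies the set $\cS_{n,d}$
of such arrays with the set of $(d-1)$-tuples of permutations.
Let $X_n$ be uniform in $\cS_{n,d}$ and let $\II = [0,1]$.
Define $\by_n: \II^d \to \RR$ by
\[ \by_n\left(\frac{a}{n}\right) = \frac{X_{n,a}}{n} - \prod_j \frac{a_j}{n} \]
and by multilinear interpolation on cubes of side $\frac1n$.

The \textit{Brownian sheet} $f_\ast(u)$
is the integral of white noise over the box $[0,u] \subset \II^d$.
For a function $g$ on $\II^d$, let $g^{(j)}$ be its $j$-th margin,
obtained by setting the other coordinates equal to $1$,
and write $\one = (1,\ldots,1)$.
The \textit{bridged Brownian sheet} is
\begin{equation}
\label{eq:bridged}
f(u) = f_\ast(u) - \sum_j f_\ast^{(j)}(u_j) \prod_{l \ne j} u_l
+ (d-1) f_\ast(\one) \prod_l u_l .
\end{equation}
For $d = 2$, Freire, Saldanha and Tomei \cite{FST}
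construct $X_n$ and $f$ on one probability space so that
$\|\sqrt{n}\,\by_n - f\| \to 0$ in probability;
here and below, $\|\cdot\|$ is the uniform norm.
Their proof gives an error of order $n^{-3/200}$.
We ask how small the error of such a coupling can be,
and find the answer in all higher dimensions.

\begin{thm}
\label{theo:copula}
Let $d \ge 3$. There are constants $c, C > 0$, depending only on $d$,
with the following properties.
\begin{enumerate}[(a)]
\item For every $n \ge 2$ there is a coupling of $X_n$ and $f$ with
\[ \EE \left\| \sqrt{n}\,\by_n - f \right\| \le
C\, \frac{(\log n)^{d-1}}{\sqrt{n}}. \]
\item For every sequence of couplings of $X_n$ and $f$,
\[ \lim_{n \to \infty} \Pr\left[ \left\| \sqrt{n}\,\by_n - f \right\| \le
c\, \frac{(\log n)^{d-1}}{\sqrt{n}} \right] = 0. \]
\end{enumerate}
\end{thm}

The array $X_n$ records the ranks of $n$ independent uniform points of $\II^d$,
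and we reach it through the points themselves.
Let $p$ be a probability density on $\II^d$ with distribution function $P$.
For independent points $x_1, x_2, \ldots$ with density $p$, set
\[ F_n(y) = \#\{ i \le n \mid x_i \le y \} - n P(y). \]
The \textit{$p$-bridge} $B$ is the continuous centered Gaussian process
with covariance $P(y \wedge y') - P(y)P(y')$.

\begin{thm}
\label{theo:empirical}
Let $d \ge 3$ and assume $1/\kappa \le p \le \kappa$.
There are constants $c, C > 0$, depending only on $d$ and $\kappa$,
with the following properties.
\begin{enumerate}[(a)]
\item For every $n \ge 2$ there is a coupling with
$\EE \| F_n - \sqrt{n}\,B \| \le C (\log n)^{d-1}$.
\item For every sequence of couplings,
$\Pr[\, \| F_n - \sqrt{n}\,B \| \le c (\log n)^{d-1} \,] \to 0$.
\end{enumerate}
\end{thm}

No smoothness of $p$ is required.
The same order is optimal for the approximation
of the sequential uniform empirical process in $\II^{d-1}$, $d \ge 3$,
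by a Kiefer process (Theorem \ref{theo:ranks} and Proposition \ref{prop:lower}).

\medskip

For $p = 1$, the size of $\|F_n - \sqrt{n}\,B\|$ is a classical problem.
Koml\'os, Major and Tusn\'ady \cite{KMT}
found the optimal order $\log n$ for $d = 1$.
For $d = 2$, Tusn\'ady \cite{Tusnady} obtained $(\log n)^2$;
a detailed proof is in \cite{CLB}.
In a preprint, Castelle \cite{Castelle} lowers this to $(\log n)^{3/2}$
and conjectures the bound $(\log n)^{(d+1)/2}$ in dimension $d$.
For $d \ge 3$, the published upper bounds known to us
are all positive powers of $n$ (\cite{CR}, \cite{Massart}, \cite{Rio}),
while Beck \cite{Beck} proved the lower bound $(\log n)^{(d-1)/2}$.
A recent account is in \cite[Section E.2]{CMU}.
Theorem \ref{theo:empirical} closes this gap.
In particular, Castelle's exponent is correct for $d = 3$
and too small for $d \ge 4$.

We do not use the dyadic quantile construction of \cite{KMT}.
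Instead we join the law of a Poisson process to the Gaussian law by a path
and bound the velocity of the path, as is done for Euclidean transport
distances in \cite{OV}, \cite{LNP} and \cite{Bonis}.
Two further ingredients give the sharp order.
First, a velocity is computed by absorbing a jump
into Gaussian noise which must already be present.
We create this noise by Lindeberg's replacement method,
sweeping the cube from left to right,
so that each jump is absorbed by the noise created to its left.
The order of one coordinate plays a comparable role
in Nikolov's bound for the discrepancy of boxes \cite{Nikolov}.
Second, the cost of absorbing a jump is a Gaussian multiplicative chaos
in the sense of Kahane \cite{Kahane}.
We control its averages even when the variance of the underlying field
is as large as a small multiple of $\log n$.

The lower bounds follow by comparing the number of configurations
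with a small ball probability, in the spirit of \cite{KL}.
They rest on the sharp small ball estimate for the Brownian sheet,
which we quote from \cite{Wengiel}.

\medskip

Section \ref{sect:haar} reduces the problem
to finitely many Haar coefficients.
Section \ref{sect:chaos} contains the main estimate, Lemma \ref{lem:chaos},
and Section \ref{sect:velocity} explains how velocities produce couplings.
These tools are applied to Poisson processes in Section \ref{sect:poisson}.
We prove Theorem \ref{theo:empirical}(a) in Section \ref{sect:fixed}
and Theorem \ref{theo:copula}(a) in Section \ref{sect:ranks}.
The lower bounds are in Section \ref{sect:lower}.

\section{Haar functions}
\label{sect:haar}

From now on $d \ge 3$, $n$ is large and $L = \lceil \log_2 n \rceil$;
until the end of Section \ref{sect:poisson}, $n$ need not be an integer.
The letters $c$ and $C$ denote positive constants
which may change from line to line.
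For two processes, $\cW(Y,Y')$ is the infimum
of $\EE\|Y - Y'\|$ over all couplings.
Couplings can be glued, so $\cW$ satisfies the triangle inequality.

An event is \textit{very likely} if, for any prescribed $A$,
the constants in its definition can be chosen so that
it has probability at least $1 - n^{-A}$.
Our random variables have second moments bounded by a fixed power of $n$,
so the exceptional events are negligible in expectations.
We use the standard fact that a centered Gaussian process $g$ on $\II^d$ with
$\EE(g(u) - g(u'))^2 \le C|u - u'|$ very likely satisfies
\begin{equation}
\label{eq:modulus}
|g(u) - g(u')| \le C \sqrt{L\,(|u-u'| + 1/n)}
\quad \textrm{for all } u, u'.
\end{equation}

The Haar function of a dyadic interval $(i2^{-j},(i+1)2^{-j}]$
equals $1$ on its left half, $-1$ on its right half and $0$ elsewhere;
it has \textit{level} $j$.
We count the constant $1$ as a second Haar function of level $0$.
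In dimension $D$ (which will be $d$ or $d-1$),
a \textit{Haar function} $h$ is a tensor product of $D$ such functions,
with levels at most $L$.
The vector of levels is its \textit{shape} $\bj_h \in \{0,\ldots,L\}^D$,
and the $\ell^1$ norm $|\bj_h|$ is its \textit{layer}.
Its support $R_h$ is called a \textit{box} of shape $\bj_h$
and has volume $|R_h| = 2^{-|\bj_h|}$.
A box is the support of at most $2^D$ Haar functions.
The coefficients
\[ \alpha_h(y) = \frac{1}{|R_h|} \int_{[0,y]} h \]
satisfy $|\alpha_h(y)| \le 1$ and vanish unless $y \in R_h$.
Thus, for given $y$, at most $2^D$ of them are nonzero in each shape.

Let $\Theta$ be a large constant, to be fixed in Section \ref{sect:poisson},
and choose the integer $k_0$ so that
\[ \theta = n 2^{-k_0} \in [\Theta L^{d-2}, 2\Theta L^{d-2}). \]
Let $\cH$ be the span of the Haar functions on $\II^d$ of layer at most $k_0$.
For $y$ in the grid $\Gamma = \{2^{-L}, 2 \cdot 2^{-L}, \ldots, 1\}^d$
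we have, almost everywhere,
\[ 1_{[0,y]} = \chi_y + r_y, \qquad
\chi_y = \sum_{|\bj_h| \le k_0} \alpha_h(y)\, h, \qquad
r_y = \sum_{|\bj_h| > k_0} \alpha_h(y)\, h. \]

For a finite measure $\nu$, let $N[\nu]$ be the \textit{compensated}
Poisson measure with intensity $\nu$,
and let $G[\nu]$ be the Gaussian noise with the same covariance.
Set $d\mu = n p\,dx$.
The remainders $r_y$ need no coupling at all.

\begin{lem}
\label{lem:remainder}
For $Y = N[\mu]$ and for $Y = G[\mu]$,
\[ \EE \max_{y \in \Gamma} |Y(r_y)| \le C L^{d-1}. \]
\end{lem}

\begin{proof}
There are at most $(L+1)^{d-1}$ shapes in each layer.
By orthogonality,
\[ \int r_y^2\,d\mu \le C n 2^{-k_0} L^{d-1} \le C L^{2d-3}. \]
Since $\log |\Gamma| \le CL$, this settles the Gaussian case.

Fix $y$. Let $\bi$ be the shape of the smallest box containing $x$ and $y$,
and let $s(x) = (|\bi| - k_0)_+$.
Only shapes $\bj \le \bi$ with $|\bj| > k_0$ contribute to $r_y(x)$,
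which leaves at most $s(x)^{d-1}$ choices of $(j_2,\ldots,j_d)$.
For each choice, the sum over $j_1$ produces a tail
of the Haar series of $1_{[0,y_1]}$, and such tails are bounded by $1$.
Hence
\[ |r_y(x)| \le C s(x)^{d-1}, \qquad
\mu\{ x \mid s(x) = m \} \le C L^{2d}\, 2^{-m} \quad (m \ge 1). \]
Choose $s_0 = C \log L$ so that $\int_{s > s_0} e^{s/2} d\mu \le 1$.
By Bernstein's inequality, the region $s \le s_0$
very likely contributes at most
$C (L \cdot L^{2d-3})^{1/2} + C L s_0^{d-1} \le C L^{d-1}$.
In the region $s > s_0$ the compensator is $O(1)$.
The sum $T$ of $s(x)$ over the Poisson points in this region
satisfies $\EE e^{T/2} \le e$.
So very likely $T \le CL$,
and these points contribute at most $C T^{d-1} \le C L^{d-1}$.
\end{proof}

\section{Multiplicative chaos estimates}
\label{sect:chaos}

For a centered Gaussian variable $\xi$ and an integer $q \ge 0$, write
\[ \exp\left( \lambda \xi - \frac{\lambda^2}{2} \EE\xi^2 \right)
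= \sum_{r \ge 0} \lambda^r \psi_r(\xi), \qquad
\Psi_q(\xi) = \sum_{r \ge q} \psi_r(\xi). \]
If $\xi_t$ is a multiple of a Brownian motion, It\^o's formula gives
\begin{equation}
\label{eq:ito}
d\Psi_0(\xi_t) = \Psi_0(\xi_t)\, d\xi_t, \qquad
d\Psi_q(\xi_t) = \Psi_{q-1}(\xi_t)\, d\xi_t \quad (q \ge 1).
\end{equation}

We work in dimension $D$.
Take independent standard Brownian motions $w_h(t)$, $0 \le t \le 1$,
one for each Haar function.
Nonnegative weights $\beta_\bj$, indexed by shapes, define the field
\[ \xi_t(z) = \sum_h \sqrt{\beta_{\bj_h}}\; w_h(t)\, h(z),
\qquad z \in \II^D. \]
Given an integer $k \ge 0$, set $s(\bi) = 1 + (|\bi| - k)_+$.
For $0 < \sigma \le n$, the weights are \textit{$(k,\sigma)$-admissible}
if, for every shape $\bi$,
\begin{equation}
\label{eq:admissible}
\beta_\bi \le \sigma^{-2}\, 2^{(|\bi| - k)/4}, \qquad
\sum_{\bj \le \bi} \beta_\bj \le \frac{\delta\, s(\bi)^2}{L}.
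\end{equation}
Here $\delta \in (0,1)$ is a small constant,
depending only on $D$ and on the prescribed exponent $A$.
The variance of $\xi_1(z)$ is then $O(L)$.
It may well be of order $\delta L$,
so that $\Psi_0(\xi_1(z))$ need not be close to $1$.
Its averages are much better behaved.

\begin{lem}
\label{lem:boxes}
For $(k,\sigma)$-admissible weights,
let $M_t$ be the measure with density $\Psi_0(\xi_t(z))$.
If $\delta$ is small enough then, with probability at least $1 - n^{-A}$,
\[ M_t(Q) \le 2^{s(\bi)/8}\, |Q| \]
for all $t \le 1$, all shapes $\bi$ and all boxes $Q$ of shape $\bi$.
\end{lem}

\begin{proof}
Stop at the first time when equality holds for some box.
Fix $Q$ of shape $\bi$ and write $s = s(\bi)$.
By Equation \ref{eq:ito}, the process
$\log\big( (M_t(Q) + |Q|)/(2|Q|) \big)$
is bounded above by a martingale which starts at $0$
and whose quadratic variation has density at most
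\begin{equation}
\label{eq:qv}
\sum_h \beta_{\bj_h} \frac{M_t(Q \cap R_h)^2}{(M_t(Q) + |Q|)^2}
\le 2^D \sum_\bj \beta_\bj
\min\left( 1, \max_R \frac{M_t(Q \cap R)}{|Q|} \right),
\end{equation}
where $R$ ranges over boxes of shape $\bj$.
A nonempty set $Q \cap R$ is a box of shape $\bi \vee \bj$.
Call $m = |\bi \vee \bj| - |\bi|$ the gap of $\bj$.
Before the stopping time,
the maximum in \ref{eq:qv} is at most $2^{(s+m)/8 - m}$,
and hence at most $2^{-3m/4}$ if $m \ge s$.
Shapes with gap at most $m$ satisfy $\bj \le \bi + m\one$,
so their total weight is at most $\delta (s + Dm)^2/L$.
Summing separately over $m \le s$ and $m > s$,
we see that \ref{eq:qv} is at most $C \delta s^2/L$.

For equality to occur at $Q$, the martingale must reach
\[ \log \frac{1 + 2^{s/8}}{2} \ge \frac{s \log 2}{16}. \]
This has probability at most $\exp(-cL/\delta)$,
and there are at most $2^{(L+1)D}$ boxes.
\end{proof}

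\begin{lem}
\label{lem:chaos}
Let $q \in \{2,3\}$.
Let $(R_a)_{a \in \cA}$ be boxes with shapes $\bj_a$,
no shape occurring more than $2^D$ times.
For each $a$, let $g_a$ be a deterministic function with $|g_a| \le 1_{R_a}$,
and let $\xi^a$ be the field defined by
$(|\bj_a|,\sigma_a)$-admissible weights $\beta^a$.
All fields use the same Brownian motions. Set
\[ S = \sum_{a \in \cA} \frac{\sigma_a^q}{|R_a|}
\int g_a(z)\, \Psi_q(\xi^a_1(z))\, dz. \]
Given $A$, there are $\delta$ and $C$, depending only on $A$ and $D$, such that
\[ \EE \left( |S| - C \sqrt{L\, (|\cA| + L^{q-1})} \right)_+ \le n^{-A}. \]
\end{lem}

\begin{proof}
We have $\EE\,\Psi_q(\xi)^2 \le \exp(\EE \xi^2)$,
so $\EE S^2$ is bounded by a power of $n$ which does not depend on $A$.
It therefore suffices to prove that the bound on $|S|$ is very likely.
We stop all processes as soon as one of the very likely bounds
established so far fails,
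beginning with those of Lemma \ref{lem:boxes} for the measures $M^a_t$.

Let $\omega = 2^{-1/100}$.
For $0 \le r \le q$, let $H^r_a(t)$ be the Euclidean vector
whose coordinates, indexed by $(q-r)$-tuples of Haar functions, are
\[ H^r_a[h_1,\ldots,h_{q-r}] = \frac{\sigma_a^q}{|R_a|}
\int g_a\, \Psi_r(\xi^a_t) \prod_{i=1}^{q-r}
\left( \omega^{-|\bj_{h_i} - \bj_a|} \sqrt{\beta^a_{\bj_{h_i}}}\; h_i \right) dz. \]
Thus $S = \sum_a H^q_a(1)$.
For $r \ge 1$ we have $H^r_a(0) = 0$ and, by Equation \ref{eq:ito},
\begin{equation}
\label{eq:dH}
dH^r_a = \sum_h \omega^{|\bj_h - \bj_a|}\, H^{r-1}_a[\,\cdot\,,h]\; dw_h .
\end{equation}

We first show that $|H^0_a| \le C$.
Fix the shapes $\bj_1, \ldots, \bj_q$ of $h_1, \ldots, h_q$ and let
\[ m_i^{\pm} = |(\bj_i - \bj_a)_{\pm}|, \qquad
m = |\bj_a \vee \bj_1 \vee \cdots \vee \bj_q| - |\bj_a|
\ge \frac13 \sum_i m_i^+ . \]
The nonempty sets $Q = R_a \cap R_{h_1} \cap \cdots \cap R_{h_q}$
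partition $R_a$ into $2^m$ boxes,
each of which arises from at most $2^{Dq}$ tuples.
By Lemma \ref{lem:boxes},
\[ \sum_Q M^a_t(Q)^2 \le M^a_t(R_a) \max_Q M^a_t(Q)
\le 2\, |R_a|^2\, 2^{-7m/8}. \]
By the first condition in \ref{eq:admissible},
these tuples contribute to $|H^0_a|^2$ at most
\[ C \prod_{i=1}^q \omega^{-2|\bj_i - \bj_a|}\,
2^{(m_i^+ - m_i^-)/4 - 7m_i^+/24}
\le C \prod_{i=1}^q 2^{(\frac{1}{50} - \frac{1}{24}) |\bj_i - \bj_a|}. \]
The sum of this expression over all shapes is bounded, as claimed.

Now consider the vector martingale $(H^r_a)_{a \in \cA}$, for $r \ge 1$.
By Equation \ref{eq:dH}, its matrix of covariation densities
has trace at most $\sum_a |H^{r-1}_a|^2$.
Since $\sum_a \omega^{2|\bj - \bj_a|} \le C$ for every $\bj$,
the Cauchy--Schwarz inequality gives, for fixed vectors $x_a$,
\begin{equation}
\label{eq:weak}
\frac{d}{dt} \Big\langle \sum_a x_a \cdot H^r_a \Big\rangle
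\le C \sum_a |x_a|^2\, |H^{r-1}_a|^2 .
\end{equation}
So that matrix has operator norm at most $C \max_a |H^{r-1}_a|^2$.

Suppose that a continuous vector martingale $H$ starts at $0$
and that its matrix of covariation densities
has trace at most $T$ and norm at most $T'$.
Then $(T + |H|^2)^{1/2}$ has drift at most $\sqrt{T}/2$
and quadratic variation density at most $T'$.
Hence, very likely, $\sup_{t \le 1} |H|^2 \le C(T + LT')$.
Apply this by induction on $r$,
first to each $H^r_a$ and then to the whole family.
Very likely, at all times,
\[ \max_a |H^r_a|^2 \le C L^r, \qquad
\sum_a |H^r_a|^2 \le C (|\cA| + L^r). \]
Finally, take $r = q$ and $x_a = 1$ in Equation \ref{eq:weak}.
The scalar martingale $\sum_a H^q_a$
has quadratic variation at most $C(|\cA| + L^{q-1})$,
and the exponential martingale inequality gives the bound on $|S|$.
\end{proof}

\section{Velocities}
\label{sect:velocity}

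By restriction to $\cH$, the noises $N[\nu]$ and $G[\nu]$
are random vectors in the finite dimensional dual space $\cH^\ast$.
Define $\cW_\Gamma$ like $\cW$,
with the seminorm $\max_{y \in \Gamma} |Y(\chi_y)|$
in place of the uniform norm.

Let $(Y_t)_{0 \le t \le 1}$ be random vectors in $\cH^\ast$
whose laws depend weakly continuously on $t$.
A \textit{velocity} for this path is a measurable family of random vectors $V_t$,
each defined on the same space as $Y_t$,
such that $\int \EE |V_t|^2 dt < \infty$ and
\[ \frac{d}{dt}\, \EE \varphi(Y_t) = \EE\, \partial_{V_t} \varphi(Y_t) \]
as distributions in $t$, for all $\varphi \in C^\infty_c(\cH^\ast)$.
Here $\partial_v$ is the derivative in the direction $v$.

\begin{lem}
\label{lem:transport}
If $V_t$ is a velocity then, for any measurable functions $b_y: \II \to [0,\infty)$,
\[ \cW_\Gamma(Y_0,Y_1) \le \max_{y \in \Gamma} \int_0^1 b_y(t)\,dt
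+ \sum_{y \in \Gamma} \int_0^1 \EE \big( |V_t(\chi_y)| - b_y(t) \big)_+ \,dt. \]
\end{lem}

\begin{proof}
The laws of $Y_t$ solve the continuity equation
for the square integrable vector field $\bar V_t(x) = \EE[V_t \mid Y_t = x]$.
By the superposition principle \cite[Theorem 8.2.1]{AGS},
there is a random absolutely continuous curve $\tilde Y$
such that $\tilde Y_t' = \bar V_t(\tilde Y_t)$ for almost all $t$
and $\tilde Y_t$ has the law of $Y_t$ for all $t$.
Then
\[ |(\tilde Y_1 - \tilde Y_0)(\chi_y)| \le \int_0^1 b_y\,dt +
\int_0^1 \big( |\bar V_t(\tilde Y_t)(\chi_y)| - b_y(t) \big)_+ dt. \]
Take the maximum over $y$ and apply Jensen's inequality.
\end{proof}

The maximum over $y$ is outside the integral of $b_y$;
this will be essential in Lemma \ref{lem:sweep}.
Along our paths, the derivative of $\EE\varphi(Y_t)$
is made of Taylor remainders
\[ \cR_q(v)\varphi(x) = \varphi(x+v) -
\sum_{r=0}^{q} \frac{\partial_v^r \varphi(x)}{r!}. \]
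We convert them into velocities as follows.
Suppose that $Y$ has an independent Gaussian summand with covariance at least
$\sum_\iota s_\iota^2\, \bd_\iota \otimes \bd_\iota$,
where $\bd_\iota \in \cH^\ast$ and $s_\iota > 0$.
We may then write $Y = Y' + \sum_\iota s_\iota \gamma_\iota \bd_\iota$,
with independent standard Gaussians $\gamma_\iota$, independent of $Y'$.
To a linear combination $v = \sum_\iota c_\iota \bd_\iota$,
given together with its coefficients, associate
$\xi[v] = \sum_\iota c_\iota \gamma_\iota / s_\iota$.

\begin{lem}
\label{lem:velocity}
If $v = v_1 + \cdots + v_m$ is a sum of such combinations and $q \ge 1$, then
$\EE\, \cR_q(v)\varphi(Y) = \EE\, \partial_V \varphi(Y)$, where
\[ V = \sum_{i=1}^m v_i \int_0^1
\Psi_q\big( \xi[v_1 + \cdots + v_{i-1} + u v_i] \big)\, du. \]
\end{lem}

\begin{proof}
Let $w = v_1 + \cdots + v_{i-1} + u v_i$. Then
$\frac{d}{du} \cR_q(w)\varphi = \cR_{q-1}(w)\, \partial_{v_i}\varphi$.
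For a test function $g$, the Cameron--Martin formula reads
$\EE\, g(Y + \lambda w) = \EE\, g(Y) \Psi_0(\lambda \xi[w])$.
Subtracting the Taylor polynomials of degree $q-1$ in $\lambda$ gives
$\EE\, \cR_{q-1}(w) g(Y) = \EE\, g(Y) \Psi_q(\xi[w])$.
Take $g = \partial_{v_i}\varphi$, integrate in $u$ and sum over $i$.
\end{proof}

The order of the pieces $v_i$ is at our disposal,
like the order of the coordinates in the Knothe--Rosenblatt transport.
We shall choose it so as to obtain admissible weights.

\section{Poisson processes}
\label{sect:poisson}

We identify a noise $Y$ with the process $y \mapsto Y([0,y])$ on $\II^d$.
Our goal here is the Poisson version of the upper bound.

\begin{prop}
\label{prop:poisson}
We have $\cW(N[\mu],G[\mu]) \le C L^{d-1}$.
\end{prop}

We pass through the sum of independent noises
\[ U = 2 N[\mu/8] + G[\mu/2]. \]
It has the same first three cumulants as $N[\mu]$,
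and half of its variance is Gaussian.
Below, $v(x) \in \cH^\ast$ is evaluation at the point $x$,
and Lemma \ref{lem:chaos} is used with $A = d+2$.
We begin with the easier half of the path.

\begin{lem}
\label{lem:parallel}
If $\Theta$ is large enough then $\cW_\Gamma(U,G[\mu]) \le C L^{(d+1)/2}$.
\end{lem}

\begin{proof}
Let $Y_t = 2N[(1-t)\mu/8] + G[(1+t)\mu/2]$.
Differentiating the characteristic function gives
\[ \frac{d}{dt}\, \EE\varphi(Y_t) =
- \frac{n}{8} \int p(x)\; \EE\, \cR_2(2v(x))\varphi(Y_t)\, dx. \]
Let $(\bd_h)$ be the basis dual to the Haar basis of $\cH$,
so that $v(x) = \sum_h h(x) \bd_h$.
Since $p \ge 1/\kappa$, we may take $s_h^2 = n|R_h|/(2\kappa)$.
Apply Lemma \ref{lem:velocity} to $2v(x)$,
the pieces being the layers in increasing order.
We obtain a velocity with
\[ V_t(\chi_y) = - \frac14 \int_0^1 \sum_{|\bj_h| \le k_0}
n \int \alpha_h(y)\, p\, h\; \Psi_2\big(\xi^{|\bj_h|,u}\big)\, dx\, du. \]
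The fields $\xi^{k,u}$ are of the kind considered in Section \ref{sect:chaos},
with $D = d$ and $w_h(1) = \gamma_h$.
The weights of $\xi^{k,u}$ vanish for $|\bj| > k$,
and are at most $8\kappa\, 2^{|\bj|}/n$ otherwise.

The first condition in \ref{eq:admissible} holds
with $\sigma^2 = n2^{-k}/(8\kappa)$.
For the second, there are at most $(r+1)^{d-1}$ shapes $\bj \le \bi$
with $|\bj| = |\bi| - r$.
Writing $s = s(\bi) \le CL$, we get
\begin{equation}
\label{eq:check}
\sum_{\bj \le \bi} \beta_\bj \le
\frac{C}{\theta} \sum_{r \ge s-1} (r+1)^{d-1}\, 2^{s-r}
\le \frac{C s^{d-1}}{\theta} \le \frac{C s^2}{\Theta L}.
\end{equation}
The last step uses $d \ge 3$, and $C$ does not depend on $\Theta$.
So the weights are admissible when $\Theta$ is large.

Since $n = 8\kappa\,\sigma^2/|R_h|$ for $h$ in layer $k$,
the sum over $h$ is, for each $u$,
a constant times a sum $S$ as in Lemma \ref{lem:chaos},
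with $q = 2$ and $|\cA| \le CL^d$.
Apply Lemma \ref{lem:transport} with $b_y = C L^{(d+1)/2}$.
\end{proof}

On the other half of the path there is no Gaussian noise to begin with.

\begin{lem}
\label{lem:sweep}
If $\Theta$ is large enough then $\cW_\Gamma(N[\mu],U) \le C L^{d-1}$.
\end{lem}

\begin{proof}
Write $x = (t,z)$ and $y = (y_1,y')$, with $z, y' \in \II^{d-1}$.
In this proof $h$ is a Haar function on $\II^{d-1}$ of layer $k \le k_0$.
Cut $\II$ into consecutive intervals $I_{k,1}, I_{k,2}, \ldots$
of length $2^{k-k_0-1}$.
The functions $1_{I_{k,i}} \otimes h$ form an orthogonal basis of $\cH$,
and each has squared norm $\theta/(2n)$.
Let $(\be_{h,i})$ be the dual basis and set $\be_{h,0} = 0$. We have
\[ \be_{h,i}(\chi_y) = \alpha_h(y')\, \pi_{k,i}, \qquad
\pi_{k,i} = \frac{|I_{k,i} \cap [0,y_1]|}{|I_{k,i}|} \qquad (i \ge 1). \]
The sequence $\pi_{k,i}$ equals $1$ before some index $i^\ast$
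and equals $0$ after it.

\smallskip
\textit{The path.}
Take new independent standard Gaussians $\zeta_{h,i}$ and let
\[ Z = \sqrt{\theta}\, \sum_{h} \sum_{i \ge 1}
\zeta_{h,i}\, (\be_{h,i} - \be_{h,i-1}). \]
For each $h$, at most three values of $i$ contribute to $Z(\chi_y)$.
Hence $Z(\chi_y)$ has variance at most $C\theta L^{d-1}$, and
\begin{equation}
\label{eq:noise}
\EE \max_{y \in \Gamma} |Z(\chi_y)| \le C \sqrt{\theta L^d} \le C L^{d-1}.
\end{equation}
Let $Y_t$ be the sum of three independent terms:
$Z$, the part of $U$ in $\{x_1 \le t\}$
and the part of $N[\mu]$ in $\{x_1 > t\}$.
In view of Equation \ref{eq:noise},
it suffices to prove that $\cW_\Gamma(Y_0,Y_1) \le CL^2$.
The first three cumulants of $U$ and $N[\mu]$ agree, so that
\begin{equation}
\label{eq:generator}
\frac{d}{dt}\, \EE\varphi(Y_t) = n \int p(t,z)\;
\EE \Big( \tfrac18 \cR_3(2v(t,z)) - \cR_3(v(t,z)) \Big) \varphi(Y_t)\, dz.
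\end{equation}

\smallskip
\textit{Decomposing a jump.}
Fix $t$. For $h$ in layer $k$, let $i$ be the index with $t \in I_{k,i}$.
Set $\bb_{h,0} = \be_{h,i}$.
For $\ell \ge 1$, let $\bb_{h,\ell}$ be the average of the $\be_{h,i'}$
over $i - 2^\ell < i' \le i - 2^{\ell-1}$ if $2^\ell \le i$,
and let $\bb_{h,\ell} = 0$ otherwise.
With $\bd_{h,\ell} = \bb_{h,\ell} - \bb_{h,\ell+1}$ we have
\[ v(t,z) = \sum_{k=0}^{k_0} \sum_{\ell=0}^{L+1} v_{k,\ell}(z), \qquad
v_{k,\ell}(z) = \sum_{|\bj_h| = k} h(z)\, \bd_{h,\ell}. \]
We claim that the Gaussian part of $Y_t$ has covariance at least
\[ c\,\theta \sum_{h,\ell} 2^\ell\, \bd_{h,\ell} \otimes \bd_{h,\ell}. \]
The terms with $\ell = 0$ are supplied by $Z$.
The intervals $I_{k,i'}$ with $i' < i$ have already been swept,
so the Gaussian part of $U$ supplies
$\frac{\theta}{4\kappa} \sum_h \sum_{i' < i} \be_{h,i'} \otimes \be_{h,i'}$.
The averages $\bb_{h,\ell}$, $\ell \ge 1$,
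are taken over disjoint sets of $2^{\ell-1}$ such indices.
This covariance therefore dominates
$c\,\theta \sum_h \sum_{\ell \ge 1} 2^\ell\, \bb_{h,\ell} \otimes \bb_{h,\ell}$,
and the claim follows.

Each direction $\bd_{h,\ell}$ affects the test function $\chi_y$
only for a short time. Indeed,
\[ \bd_{h,\ell}(\chi_y) = \alpha_h(y')\, \eta_{k,\ell}(t), \]
where $|\eta_{k,\ell}(t)| \le 1$, and $\eta_{k,\ell}(t) = 0$
unless $i < 2^{\ell+1}$ or $i^\ast \le i < i^\ast + 2^{\ell+1}$. Thus
\begin{equation}
\label{eq:short}
\int_0^1 |\eta_{k,\ell}(t)|\, dt \le C\, 2^{\ell + k - k_0}.
\end{equation}

\smallskip
\textit{The velocity.}
Apply Lemma \ref{lem:velocity} to both terms in Equation \ref{eq:generator},
taking the pieces $v_{k,\ell}$ in order of decreasing $k + 4\ell$,
with ties broken arbitrarily.
Then $V_t(\chi_y)$ is a fixed linear combination
of two expressions of the form
\[ \sum_{k,\ell} \eta_{k,\ell}(t) \int_0^1 \sum_{|\bj_h| = k}
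n \int \alpha_h(y')\, p(t,z)\, h(z)\;
\Psi_3\big(\xi^{k,\ell,u}(z)\big)\, dz\, du. \]
The field $\xi^{k,\ell,u}$ involves only the pieces $(k',\ell')$
with $\ell' \ge \ell - (k'-k)/4$.
It has the law of a field of Section \ref{sect:chaos}, with $D = d-1$ and
\[ \beta_\bj \le \frac{C}{\theta}
\min\left( 1,\; 2^{-\ell + (|\bj| - k)/4} \right). \]
The first condition in \ref{eq:admissible} holds
with $\sigma^2 = \sigma_\ell^2 = c\,\theta\, 2^\ell$.
The second holds for large $\Theta$ because, as in Equation \ref{eq:check},
\[ \sum_{\bj \le \bi} \beta_\bj \le
\frac{C}{\theta} \sum_{r \ge 0} (r+1)^{d-2} \min\left(1, 2^{(s-r)/4}\right)
\le \frac{C s^{d-1}}{\theta} \le \frac{C s^2}{\Theta L}. \]
For each $k$, $\ell$ and $u$,
use Lemma \ref{lem:chaos} with $q = 3$ and $|\cA| \le CL^{d-2}$.
It shows that the second term in Lemma \ref{lem:transport} is $O(1)$ for
\[ b_y(t) = C \sum_{k,\ell} |\eta_{k,\ell}(t)|\;
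\frac{n 2^{-k}}{\sigma_\ell^3}\, \sqrt{L\,(L^{d-2} + L^2)}. \]
By Equation \ref{eq:short} and $n 2^{\ell - k_0} \le C\sigma_\ell^2$,
\[ \int_0^1 b_y\,dt \le
C \sum_{k,\ell} \sqrt{\frac{L\,(L^{d-2} + L^2)}{\theta\, 2^\ell}}
\le C L \sqrt{L + L^{5-d}} \le C L^2. \qedhere \]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:poisson}]
Fix $\Theta$, depending on $d$ and $\kappa$, so that both lemmas apply.
Since $(d+1)/2 \le d-1$, they give $\cW_\Gamma(N[\mu],G[\mu]) \le CL^{d-1}$.
Extend the coupling from $\cH$ to the full noises
by sampling their conditional laws.
By Lemma \ref{lem:remainder},
the expected maximal difference on $\Gamma$ is at most $CL^{d-1}$.
Very likely, each coordinate slab of width $2^{-L}$ determined by $\Gamma$
contains $O(L)$ Poisson points.
Together with Equation \ref{eq:modulus},
this shows that passing from $\Gamma$ to $\II^d$ costs only $O(L)$.
\end{proof}

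\section{Samples of fixed size}
\label{sect:fixed}

We complete a slightly smaller Poisson sample,
and treat the added points recursively.

\begin{proof}[Proof of Theorem \ref{theo:empirical}(a)]
Let $\Delta(m) = \cW(F_m,\sqrt{m}\,B)$, which is finite,
and let $\lambda = n - n^{2/3}$.
Couple $N = N[\lambda p\,dx]$ and $G = G[\lambda p\,dx]$
by Proposition \ref{prop:poisson}.
Write $G = \sqrt{\lambda}\,B_1 + G(\one) P$,
where $B_1$ is a $p$-bridge independent of $G(\one)$.
The number of Poisson points is $T = \lambda + N(\one)$.
Let $m$ be the integer in $[0,2n^{2/3}]$ nearest to $n - \lambda - G(\one)$.
Then
\[ \EE\, |T + m - n| \le CL^{d-1}, \qquad
\EE\, |\lambda + m - n| \le C\sqrt{n}. \]

Conditionally on $(N,G)$, sample an infinite sequence
of independent points with density $p$, together with a $p$-bridge $B_2$.
Do this so that the centered counting function $F'_m$ of the first $m$ points
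is at expected distance at most $\Delta(m) + 1$ from $\sqrt{m}\,B_2$.
The conditional law of the sequence does not depend on $(N,G)$,
and neither does that of $B_2$.
The Poisson points in random order, followed by the new sequence,
are therefore independent with density $p$.
Let $F_n$ be defined by the first $n$ of them. Then
\[ \| F_n - (N - N(\one)P) - F'_m \| \le |T + m - n|. \]
Given $m$, the bridges $B_1$ and $B_2$ are independent.
So $\sqrt{\lambda}\,B_1 + \sqrt{m}\,B_2 = \sqrt{\lambda + m}\,B$
for a $p$-bridge $B$ independent of $m$.
Since $\EE |\sqrt{\lambda + m} - \sqrt{n}| \le C$, we conclude that
\[ \Delta(n) \le C (\log n)^{d-1} + \max_{m \le 2n^{2/3}} \Delta(m). \]
For large $n$ we have $\log(2n^{2/3}) \le \frac34 \log n$,
and the result follows by induction.
\end{proof}

\section{Ranks and discrete copulas}
\label{sect:ranks}

Let $p = 1$, so that $B(u) = f_\ast(u) - f_\ast(\one) \prod_l u_l$.
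We replace the coordinates in a set $J \subseteq \{1,\ldots,d\}$ by their ranks.
For $j \in J$, let $\tau_j(t)$ be the $\lfloor nt \rfloor$-th smallest
$j$-th coordinate in the sample, with $\tau_j(t) = 0$ for $nt < 1$.
For $j \notin J$, let $\tau_j(t) = t$.
Write $\tau(u) = (\tau_1(u_1),\ldots,\tau_d(u_d))$ and define
\begin{gather*}
F^J_n(u) = \#\{ i \le n \mid x_i \le \tau(u) \} - n \prod_l u_l, \\
\cP_J\, g(u) = g(u) - \sum_{j \in J} g^{(j)}(u_j) \prod_{l \ne j} u_l,
\qquad f_J = \cP_J B.
\end{gather*}
For $J = \{1,\ldots,d\}$, the process $f_J$ is the bridged Brownian sheet
of Equation \ref{eq:bridged}, and $F^J_n = n\by_n + O(1)$,
since the ranks form a uniform discrete copula.
For $J = \{1\}$, the process $f_J$ is the Kiefer process,
and $F^J_n$ is, up to $O(1)$, the sequential empirical process
of uniform points in $\II^{d-1}$.
Thus the next result contains Theorem \ref{theo:copula}(a).

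\begin{thm}
\label{theo:ranks}
For $d \ge 3$, $p = 1$ and every $J$,
we have $\cW(F^J_n, \sqrt{n}\, f_J) \le C L^{d-1}$.
\end{thm}

The map $\tau$ moves points by about $n^{-1/2}$.
Estimating its effect by Equation \ref{eq:modulus}
would cost about $n^{1/4}$,
so we absorb it into a new Gaussian process instead.
Call a nondecreasing map $\tau_j: \II \to \II$ \textit{regular} if
$\tau_j(0) = 0$, $\tau_j(1) \ge 1 - C_0 L/n$ and, for all $a < b$,
\[ |\tau_j(b) - \tau_j(a) - (b-a)| \le
C_0 \left( \sqrt{(b-a)L/n} + L/n \right). \]
Here $C_0$ is a sufficiently large constant.

\begin{lem}
\label{lem:time}
If $\tau_1, \ldots, \tau_d$ are deterministic and regular, then
\[ \cW(\sqrt{n}\, f_J \circ \tau, \sqrt{n}\, f_J) \le C L^2. \]
\end{lem}

\begin{proof}
We use L\'evy's construction of Brownian motion in the first variable.
For a dyadic interval $I = (a,b]$, let
\[ l_I = \tau_1(b) - \tau_1(a), \qquad
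W_I = f_\ast(\tau_1(b),\cdot) - f_\ast(\tau_1(a),\cdot). \]
Call $I$ long if $|I| \ge C_1 L/n$, where $C_1$ is large compared with $C_0$.
For a long interval with halves $I'$ and $I''$, set
\[ Z_I = \frac{l_{I''} W_{I'} - l_{I'} W_{I''}}{\sqrt{l_{I'}\, l_{I''}\, l_I}}. \]
These processes and $Z_0 = W_{(0,1]}/\sqrt{\tau_1(1)}$
are independent Brownian sheets on $\II^{d-1}$.
Take new independent sheets $Z_I$ for the other intervals.
With $h_I$ the Haar function of $I$, the formula
\[ f'_\ast(t,\cdot) = t Z_0 + \sum_I \Lambda_I(t) \sqrt{|I|}\, Z_I,
\qquad \Lambda_I(t) = \frac{1}{|I|} \int_0^t h_I, \]
defines a Brownian sheet on $\II^d$.
The piecewise linear interpolation of $f_\ast(\tau_1(t),\cdot)$
at the endpoints and midpoints of long intervals is
\[ t\, W_{(0,1]} + \sum_{I \textrm{ long}} \Lambda_I(t)\, (W_{I'} - W_{I''}). \]
By regularity, $l_{I'}$ and $l_{I''}$ equal
$\frac12 |I| \big(1 + O(\sqrt{L/(n|I|)})\big)$.
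By Equation \ref{eq:modulus},
very likely $\|W_{I'}\|, \|W_{I''}\| \le C\sqrt{|I|L}$.
The two coefficients of $\Lambda_I$ therefore differ by $O(L/\sqrt{n})$,
and so do those of $t$.
Both interpolation errors are also $O(L/\sqrt{n})$.
Each $t$ lies in at most $L$ long intervals, so very likely
\[ \sup_t \| f_\ast(\tau_1(t),\cdot) - f'_\ast(t,\cdot) \| \le C L^2/\sqrt{n}. \]

Repeat the construction in the other variables.
We obtain a Brownian sheet $f''_\ast$
which is very likely within $CL^2/\sqrt{n}$ of $f_\ast \circ \tau$.
Let $f''_J$ be defined from $f''_\ast$ as $f_J$ is from $f_\ast$.
In comparing $f_J \circ \tau$ with $f''_J$, two more changes occur.
In the polynomial coefficients, $\tau_l(u_l)$ is replaced by $u_l$,
a change of $O(\sqrt{L/n})$ which multiplies a value of size $O(\sqrt{L})$.
In the arguments, $1$ is replaced by $\tau_l(1)$.
Very likely each change costs $O(L/\sqrt{n})$,
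the second by Equation \ref{eq:modulus}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:ranks}]
By Bernstein's inequality, very likely every interval of length $l$
contains $nl + O(\sqrt{nlL} + L)$ of the $j$-th coordinates of the sample,
for every $j$.
On this event the $\tau_j$ are regular.
For $j \in J$ we have
$n(\tau_j(t) - t) = - F_n^{(j)}(\tau_j(t)) + O(1)$.
Expanding the product to first order, we get
\[ F^J_n(u) = F_n(\tau(u)) + n \prod_l \tau_l(u_l) - n \prod_l u_l
= (\cP_J F_n)(\tau(u)) + O(L). \]
The coupling of Theorem \ref{theo:empirical}(a) therefore satisfies
\[ \EE \| F^J_n - \sqrt{n}\, f_J \circ \tau \| \le C L^{d-1}. \]

The map $\tau$ need not be independent of $f_J$,
but it is close to a map which is.
A covariance computation shows that $f_J$
is independent of the family $\mathcal{B} = (B^{(j)})_{j \in J}$.
Sample $\tilde\tau$ from the conditional law of $\tau$ given $\mathcal{B}$,
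using new randomness.
Then $\tilde\tau$ has the law of $\tau$ and is independent of $f_J$.
For $j \in J$, let $K_j$ and $\tilde K_j$ be the counting functions
of the order statistics recorded by $\tau_j$ and $\tilde\tau_j$.
Both are at expected distance $O(L^{d-1})$ from $nt + \sqrt{n}\,B^{(j)}(t)$.
As $K_j \circ \tau_j = \tilde K_j \circ \tilde\tau_j$,
the interval between $\tau_j(t)$ and $\tilde\tau_j(t)$
contains at most $\|K_j - \tilde K_j\| + 1$ coordinates of the sample.
So, very likely,
\[ n \|\tau_j - \tilde\tau_j\| \le C \big( L + \|K_j - \tilde K_j\| \big). \]
By Equation \ref{eq:modulus}, very likely
$\sqrt{n}\, |f_J(u) - f_J(u')| \le C(L + n|u - u'|)$ for all $u, u'$.
Hence
\[ \EE \| \sqrt{n}\, f_J \circ \tau - \sqrt{n}\, f_J \circ \tilde\tau \|
\le C L^{d-1}. \]
It remains to condition on $\tilde\tau$ and apply Lemma \ref{lem:time}.
\end{proof}

\section{Lower bounds}
\label{sect:lower}

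We need the following small ball estimate \cite[Corollary 1.4]{Wengiel}:
for each $d \ge 3$ there is $c_d > 0$ such that,
for all sufficiently small $\epsilon > 0$,
\begin{equation}
\label{eq:smallball}
\Pr[\, \|f_\ast\| \le \epsilon \,] \le
\exp\left( - c_d\, \epsilon^{-2} \big(\log (1/\epsilon)\big)^{2d-1} \right).
\end{equation}
The next result gives part (b) of
Theorems \ref{theo:copula} and \ref{theo:empirical}.

\begin{prop}
\label{prop:lower}
Let $d \ge 3$. Let $(F,g)$ be either $(F_n,B)$, with $1/\kappa \le p \le \kappa$,
or $(F^J_n,f_J)$, with $p = 1$.
There is $c_0 > 0$ such that, for every sequence of couplings,
$\Pr[\, \|F - \sqrt{n}\, g\| \le c_0 L^{d-1} \,] \to 0$.
\end{prop}

\begin{proof}
We first check that Equation \ref{eq:smallball} holds for $g$,
with a smaller constant.
Adding to $B$ an independent standard Gaussian multiple of $P$
gives $G[p\,dx]$.
In law, this is $f_\ast/\sqrt{\kappa}$ plus an independent process,
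so Anderson's inequality bounds its small ball probability.
Similarly, $f_\ast$ is the sum of $f_J$
and of the independent terms $B^{(j)}(u_j) \prod_{l \ne j} u_l$, $j \in J$,
and $f_\ast(\one) \prod_l u_l$.
In both cases the added terms involve only Gaussian variables
and one-dimensional bridges.
Their sum has norm at most $\epsilon$
with probability at least $\exp(-C\epsilon^{-2})$,
and the claim follows by independence.

Let $\epsilon = c_0 L^{d-1}/\sqrt{n}$.
The values of $F$ on the grid of mesh $1/n$ are determined
by the cells which contain the $n$ points,
after the coordinates in $J$, if any, are replaced by normalized ranks.
So the multilinear interpolation of $F/\sqrt{n}$ on this grid
is one of at most $n^{dn}$ functions.
By Equation \ref{eq:modulus}, with probability $1 - o(1)$
the oscillation of $g$ on each cell is at most $\epsilon$.
If also $\|F/\sqrt{n} - g\| \le \epsilon$,
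then $g$ is within $2\epsilon$ of one of these functions.
By Anderson's inequality, the probability in the statement is at most
\[ o(1) + n^{dn} \Pr[\, \|g\| \le 2\epsilon \,]
\le o(1) + \exp\left( dnL - c\, c_0^{-2}\, nL \right). \]
This tends to zero if $c_0$ is small enough.
\end{proof}

\end{document}
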